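# Optimal Label Precision for Realizable Regression: A Sharp Threshold for Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal online learner for realizable regression of Attias, Hanneke, Kalavasis, Karbasi and Velegkas (NeurIPS '23) depends on every digit of every label. For general classes this is unavoidable. We determine how far it can be improved for convex classes.

If a convex class has minimax cumulative loss $O(T^a)$ with $0<a<1$, then the first $(2-a+\delta)\log_2 T$ bits of each label suffice to attain this rate, for every $\delta>0$. The constant $2-a$ is sharp: we construct such a class for which $(2-a-\delta)\log_2T$ bits force loss $\Omega(T^a\log^{1-a}T)$. For a mistake bound $L$ at a constant scale, the threshold is $\log_2L$ bits. We also show that $O_\varepsilon(\log^3T)$ bits bring every convex class within a factor $1+\varepsilon$ of its minimax loss, up to an additive $\varepsilon$.

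The sufficiency statements come from new lower bounds for learning with exact labels. We convert an adversary that may slightly misreport labels into one that reports them exactly.

## 1 Introduction

In realizable regression, a learner observes noiseless values of an unknown function from a known class $\mathcal H\subseteq[0,1]^{\mathcal X}$. Attias et al. [AHK+23] characterized this problem in the PAC and online settings. Their dimensions are defined through equalities between labels, whereas the older fat-shattering dimensions use inequalities. Accordingly, their online learner discards a hypothesis if it differs from an observed label in any digit.

The example that separates the two kinds of dimension writes the name of the target into the low-order digits of its labels. Many standard classes look very different, because they are **convex**. Norm-bounded linear predictors, kernel balls, Lipschitz functions and mixtures of a dictionary are examples. This leads to the following question:

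> *How many bits of each label does an optimal learner for a convex class need?*

**PAC Realizable Regression.** Here a standard fact gives the answer. If a convex class $\gamma$-fat-shatters a set, its projection to that set contains a cube of side $2\gamma$ (see, e.g., [MV03]). Its fat-shattering and scaled Natarajan dimensions therefore coincide. Fat-shattering tolerates perturbations much smaller than $\gamma$, so these dimensions depend, up to a constant change of scale, on only $\log(1/\gamma)+O(1)$ bits. Throughout, $\log$ has base 2.

**Online Realizable Regression.** We show that the online answer is different. Write $[y]_b=2^{-b}\lfloor 2^by\rfloor$ for the truncation of $y$ to $b$ bits.

**Definition 1** (Online Regression with $b$-Bit Labels). In round $t$ the learner receives $x_t$, predicts $\hat y_t\in[0,1]$, and then observes $[h(x_t)]_b$, where $h\in\mathcal H$ is unknown. The minimax cumulative loss is
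$$\mathfrak C_T^b(\mathcal H)=\inf_{\text{learners}}\ \sup_{h\in\mathcal H,\ x_1,\dots,x_T}\ \sum_{t=1}^T|\hat y_t-h(x_t)|.$$
We write $\mathfrak C_T(\mathcal H)$ for the same quantity when the learner observes $h(x_t)$ exactly.

We take learners to be deterministic, since replacing a random prediction by its mean cannot increase the expected loss. The online dimension of [AHK+23], restricted to trees of depth $T$, determines $\mathfrak C_T$ within a factor of 2. Without convexity, no finite precision comes close to this value.

**Example 1** (Convexity Is Needed; after [BLW96]). Enumerate the finite subsets $A_1,A_2,\dots$ of $\mathbb N$ and let $h_i=\frac34\mathbf 1_{A_i}+2^{-i-2}$. One exact label identifies $i$, so $\mathfrak C_T\le1$. Every pattern on $\{1,\dots,T\}$ occurs for arbitrarily large $i$, so $\mathfrak C^b_T\ge T/4$ for every $b$.

**Question 1.** For convex $\mathcal H$, how large must $b$ be for $\mathfrak C_T^b(\mathcal H)$ to match $\mathfrak C_T(\mathcal H)$?

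The table summarizes our results. The parameters $\delta,\varepsilon>0$ are fixed, and the last column refers to a worst-case convex class.

| With exact labels | Goal with $b$-bit labels | Sufficient $b$ | Insufficient $b$ |
|---|---|---|---|
| $L$ mistakes at a constant scale | $O(L)$ mistakes at a comparable scale | $(1+\delta)\log L+O(1)$ | $(1-\delta)\log L$ |
| loss $O(T^a)$, $0<a<1$ | loss $O(T^a)$ | $(2-a+\delta)\log T$ | $(2-a-\delta)\log T$ |
| any loss $\mathfrak C_T$ | loss $(1+\varepsilon)\mathfrak C_T+\varepsilon$ | $O(\log^3T)$ | $(2-\delta)\log T$ |

In the second row the loss per round is $T^{a-1}$, and one might expect labels of that accuracy to suffice. The critical accuracy is smaller by a further factor of $T$.

### 1.1 Related Work

Bartlett, Long and Williamson [BLW96] observed that exact labels can encode the target. They showed that fat-shattering governs PAC learnability once labels are noisy or quantized. In the online setting, sequential fat-shattering characterizes agnostic learnability [RST15]. Daskalakis and Golowich [DG22] used it to bound the realizable loss. Their lower bound holds for some class with a given dimension profile, and they note that it fails for other classes. Our lower bounds hold for every convex class.

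Liu, Paes Leme and Schneider [LPS21] characterized the exact-label loss up to constants by a tree dimension closely related to that of [AHK+23]. Doron-Arad, Mehalel and Mossel [DMM26] bound the online dimension from above using covering numbers. Noise-tolerant optimal algorithms are known for particular convex classes, such as Euclidean linear predictors under squared loss [CLW96]. We know of no earlier bound on the precision needed for general convex classes.

Our proofs borrow several ideas. Lemma 1 is the regression analogue of the expected-depth formula of [FHMM23], and Lemma 2 uses Littlestone's algorithm [Lit88]. Lemma 4 combines the approximate linear dependence test of [EMM04] with an elementary form of restricted invertibility [BT87]. The Gaussian shift in Appendix C comes from the proof of the dual Sudakov inequality [LT91]. Lemma 6 is inspired by random sampling in matroids [Kar98] and the area theorem of coding theory [AKB04].

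## 2 Label Precision at a Single Scale

**Definition 2** (Scaled Littlestone Tree [AHK+23]). A tree of depth $n$ for a class $\mathcal F$ assigns a point $x_v$ and two labels $y_{v0},y_{v1}$ to each binary word $v$ of length less than $n$. For every path $\omega\in\{0,1\}^n$, some $f\in\mathcal F$ must satisfy $f(x_{\omega_{<t}})=y_{\omega_{\le t}}$ for all $t\le n$. The *gap* at $v$ is $\gamma_v=|y_{v1}-y_{v0}|$, which may be zero.

Let $\mathbb L_\gamma(\mathcal F)$ be the supremum of the depths of trees whose gaps are all at least $\gamma$. An adversary can force this many errors of size at least $\gamma/2$. Littlestone's algorithm makes at most this many errors of size at least $\gamma$.

**Definition 3** (Perturbation). A class $\mathcal F\subseteq[0,1]^{\mathcal X}$ is an *$\eta$-perturbation* of $\mathcal H$ if every $f\in\mathcal F$ satisfies $\|f-h\|_\infty\le\eta$ for some $h\in\mathcal H$.

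The class $[\mathcal H]_b$ of truncated hypotheses is a $2^{-b}$-perturbation. The definition also covers adversarial label noise of size $\eta$.

### 2.1 A Lower Bound for Every Convex Class

**Informal Theorem 1** (see Theorem 1). *Let $\mathcal H$ be convex. If a $(\gamma/n)^{1+\delta}$-perturbation of $\mathcal H$ has a tree of depth $n$ with gaps at least $\gamma$, then $\mathbb L_{\gamma/2}(\mathcal H)=\Omega_\delta(n)$.*

**Proof Sketch.** Each path has a hypothesis that nearly matches its labels. We remove the errors by mixing in small amounts of hypotheses that branch off along the path. The mixing weights solve a nearly triangular linear system.

This system can be exponentially ill-conditioned. For example, the matrix with $1$ on the diagonal and $-1$ below it has an inverse with an entry $2^{n-2}$. The adversary must therefore omit some queries, and it must choose them before knowing the rest of the path. We give an online rule that keeps a constant fraction of the rows and leaves few small singular values. The remaining choices depend on the future, so we guess them at random in advance. The guess succeeds on enough paths to leave a subtree of linear depth.

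### 2.2 A Matching Example

**Informal Theorem 2** (see Theorem 2). *For every large $D$ there is a convex class with $\mathbb L_\gamma=O(D/\gamma)$ at all scales, whose truncation to $(1-\delta)\log D$ bits has $\mathbb L_{1/2}=\Omega(\delta D\log D)$.*

**Proof Sketch.** Hypotheses are signed mixtures of paths in a tree of depth $D$ and degree $2^m$. Each node has $m$ queries. The signs of their labels spell out the next child, so truncated labels allow $Dm$ mistakes. The low-order digits let any two exact labels at a node identify that child. A mixture can hide these digits only by diverting mass to other children, and it has enough mass to do this at few nodes.

## 3 Label Precision for the Cumulative Loss

Combining the two results across scales gives the threshold for every polynomial rate.

**Informal Theorem 3** (see Theorem 3). *For convex classes with $\mathfrak C_T=O(T^a)$, the number of bits needed to preserve the rate is $(2-a\pm o(1))\log T$.*

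When many scales contribute equally to the loss, treating them separately loses a logarithmic factor. Our last result treats all scales together and makes no assumption on the growth of $\mathfrak C_T$.

**Informal Theorem 4** (see Theorem 4). *For every convex class, $O(\varepsilon^{-1}\log^3(T/\varepsilon))$ bits give $\mathfrak C_T^b\le(1+\varepsilon)\mathfrak C_T+\varepsilon$.*

**Proof Sketch.** The adversary omits each round independently with probability about $\varepsilon$, which costs an $\varepsilon$ fraction of the loss at every scale. We prove that such a deletion improves the smallest singular value of a bounded triangular matrix from exponentially small to quasi-polynomially small. Almost every path can then be corrected.

By Carathéodory's theorem, mixtures of $T+1$ functions from a dictionary have the same restrictions to $T$ points as its convex hull. The result thus also covers two-layer networks of width greater than $T$ with bounded units and $\ell_1$-bounded output weights.

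## 4 Conclusion

For convex classes, the exact labels used in [AHK+23] can be replaced by logarithmically many bits. We found the leading constant for mistake bounds and for all polynomial rates. Our constants deteriorate quickly as $\delta\to0$, and we do not address computational efficiency. The main question left open concerns arbitrary growth rates, including bounded loss: do $O(\log T)$ bits always give $\mathfrak C_T^b=O(\mathfrak C_T+1)$?

## A Notation and Basic Lemmas

A random path is uniform on $\{0,1\}^n$. For a matrix $G$, the submatrix $G_S$ consists of the rows in $S$ and all columns. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

The *volume* of a set of rows is the product of its singular values. It also equals the product, in any order, of the distance from each row to the span of the preceding rows.

**Lemma 1** (Value of the Game). *For every nonempty $\mathcal F\subseteq[0,1]^{\mathcal X}$,*
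$$\mathfrak C_T(\mathcal F)=\tfrac12\sup\ \mathbb E_\omega\sum_{t=1}^T\gamma_{\omega_{<t}},$$
*where the supremum is over trees of depth $T$ for $\mathcal F$.*

*Proof.* Fix a first query $x$. For each attainable label $y$, put $a_y=\mathfrak C_{T-1}(\{f\in\mathcal F:f(x)=y\})$. Predicting $p$ has value
$$\sup_y(|p-y|+a_y)=\max\Big\{p+\sup_y(a_y-y),\ \sup_y(a_y+y)-p\Big\}.$$
The two terms are equal at some $p\in[0,1]$. Hence the minimum over $p$ is $\frac12\sup_{y,y'}(|y-y'|+a_y+a_{y'})$. After taking the supremum over $x$, both sides of the lemma obey the same recursion. Both vanish at $T=0$. ∎

**Lemma 2** (Counting Paths). *Mark some internal nodes of a complete binary tree. Give each marked node a point and two labels at distance at least $\gamma$, one for each child. Let $P$ be a set of paths, each of which has at least $m$ marked nodes and agrees with some $f\in\mathcal F$ at all its marked nodes. Then*
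$$\Pr[\omega\in P]\le\Pr[\mathrm{Bin}(m,1/2)\le\mathbb L_\gamma(\mathcal F)].$$

*Proof.* Assume $\mathbb L_\gamma(\mathcal F)<\infty$, and set $\mathbb L_\gamma(\emptyset)=-1$. Follow a path, keeping the subclass consistent with the marked labels seen so far. At each marked node, guess the child whose subclass has larger $\mathbb L_\gamma$.

On a path in $P$ the subclass stays nonempty. Each wrong guess lowers its dimension, because two children of dimension at least $k\ge0$ give the parent dimension at least $k+1$. So there are at most $\mathbb L_\gamma(\mathcal F)$ wrong guesses.

On a random path, the outcomes of the first $m$ guesses are independent fair coins. If the path has fewer marked nodes, we complete the sequence with fresh coins. ∎

## B Correcting a Perturbed Tree

Let $\mathcal H$ be convex, and fix a tree of depth $n$ for an $\eta$-perturbation of $\mathcal H$. For each path $\omega$, choose $h_\omega\in\mathcal H$ within $\eta$ of all labels on that path. For a shorter word $v$, put $h_v=h_{v0\cdots0}$.

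Given a path $\omega$, abbreviate $x_t=x_{\omega_{<t}}$, $y_t=y_{\omega_{\le t}}$ and $\gamma_t=\gamma_{\omega_{<t}}$. With $v=\omega_{<s}$, define
$$c_s=\tfrac12(h_{v0}+h_{v1}),\qquad d_s=h_{v1}-h_{v0}.$$
Let $\widetilde G$ be the $n\times n$ matrix with entries $\widetilde G_{ts}=d_s(x_t)\in[-1,1]$. Let $G$ be its lower triangular part, including the diagonal.

For $s>t$, both hypotheses defining $d_s$ are within $\eta$ of $y_t$ at $x_t$. For $s=t$, they are within $\eta$ of the two labels at that node. Therefore
$$\|\widetilde G-G\|\le2\eta n,\qquad |G_{tt}|\ge\gamma_t-2\eta.\tag{1}$$
The first $t$ rows of $G$ depend only on $\omega_{<t}$.

Now fix weights $\beta\in\mathbb R_{\ge0}^n$ and shifts $\xi\in\mathbb R^n$, the same for all paths. Put $B_t=\sum_{s\le t}\beta_s$ and assume $B_n\le1$. Define new labels
$$Y_t=(1-B_t)y_t+\sum_{s\le t}\beta_sc_s(x_t)+\xi_t.\tag{2}$$
The label $Y_t$ depends only on $\omega_{\le t}$, and it depends on $\omega_t$ only through $y_t$. Thus (2) relabels the tree, and the new gaps are $(1-B_t)\gamma_t$.

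**Lemma 3** (Correction). *For each $\omega$ and $\beta$ there is $e\in[-\eta,\eta]^n$, independent of $\xi$, with the following property. Suppose $S\subseteq[n]$ and $z\in\mathbb R^n$ satisfy*
$$\widetilde G_Sz=(\xi-e)_S,\qquad |z_s|\le\beta_s/2\ \text{ for all }s.$$
*Then some $g\in\mathcal H$ has $g(x_t)=Y_t$ for all $t\in S$.*

*Proof.* Set
$$e_t=(1-B_n)(h_\omega(x_t)-y_t)+\sum_{s>t}\beta_s(c_s(x_t)-y_t),$$
so that $|e_t|\le\eta$. Let
$$g=(1-B_n)h_\omega+\sum_s(\beta_sc_s+z_sd_s).$$
The $s$-th summand equals $(\beta_s/2-z_s)h_{v0}+(\beta_s/2+z_s)h_{v1}$, so $g$ is a convex combination of hypotheses. Expanding gives $g(x_t)=Y_t-\xi_t+e_t+(\widetilde Gz)_t$. ∎

## C The Lower Bound at a Single Scale

**Theorem 1.** *For every $\delta\in(0,1]$ there is $c(\delta)>0$ such that the following holds. Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be convex, let $\gamma\in(0,1]$, and let $n\ge4$ be an integer. If $\mathcal F$ is an $\eta$-perturbation of $\mathcal H$ with $\eta\le(\gamma/n)^{1+\delta}$, then*
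$$\mathbb L_{\gamma/2}(\mathcal H)\ge c(\delta)\min\{n,\mathbb L_\gamma(\mathcal F)\}.$$

In particular, suppose $1\le L=\mathbb L_{\gamma/2}(\mathcal H)<\infty$ and take $n=\lfloor L/c(\delta)\rfloor+4$. Then $b\ge(1+\delta)\log(L/\gamma)+O_\delta(1)$ bits give $\mathbb L_\gamma([\mathcal H]_b)\le L/c(\delta)$.

### C.1 Selecting Rows Online

The *scan with threshold $\lambda$* reads the rows of a matrix in order. It accepts a row if its distance to the span of the previously accepted rows is at least $\lambda$.

**Lemma 4** (Row Selection). *Let $J\ge2$ be an integer, $n\ge2^J$ and $0<\theta\le1$. Let $G$ be an $n\times n$ lower triangular matrix with entries in $[-1,1]$ and all $|G_{tt}|\ge\theta$. Put*
$$Q=(n/\theta)^{1/J},\qquad\kappa=\theta Q^{-300}.$$
*Let $U_j$ be the set of rows of $G$ accepted by the scan with threshold $\theta Q^j$. If $\|\widetilde G-G\|\le\kappa/2$, then there are $0\le j<J$ and $S\subseteq U_j$ such that*

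- *$|U_j|\ge nJ^{-J}$ and $|S|\ge0.98|U_j|$;*
- *$\widetilde G_S$ has a right inverse whose columns have norm at most $2^{51}/\kappa$.*

*Proof.* Triangularity gives $U_0=[n]$. Rows have norm at most $\sqrt n<n$, so $U_J=\emptyset$. Take the smallest $j$ with $|U_{j+1}|\le|U_j|/J$. Write $U=U_j$, $m=|U|$, $m'=|U_{j+1}|$ and $\lambda=\theta Q^{j+1}$. By minimality, $m\ge nJ^{-J}$.

*Few singular values are small.* Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $G_U$. The acceptance rule bounds the volume from below:
$$\prod_i(\sigma_i/\lambda)\ge Q^{-m}.$$
Every row of $G$ is within $\lambda$ of the span of the rows in $U_{j+1}$. So $G_U$ is a matrix of rank at most $m'$ plus a matrix of Frobenius norm at most $\lambda\sqrt m$. It follows that $\sigma_{m'+i}\le\lambda\sqrt{m/i}$. Also $\sigma_1\le n\le\lambda Q^J$. Since $Jm'\le m$ and $Q\ge2$,
$$\prod_i\max\{1,\sigma_i/\lambda\}\le Q^{Jm'}\sqrt{m^m/m!}\le Q^me^{m/2}\le Q^{2m}.$$
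Hence $\prod_i\min\{1,\sigma_i/\lambda\}\ge Q^{-3m}$. A singular value below $\kappa$ contributes at most $Q^{-300}$ to this product, so there are at most $m/100$ of them. By Weyl's inequality, $\widetilde G_U$ has $k\ge0.99m$ singular values that are at least $\kappa/2$.

*Few rows need to be removed.* Let $V$ be the $m\times k$ matrix of the corresponding left singular vectors. Its rows have norm at most 1, and
$$\|\alpha^\top\widetilde G_U\|\ge(\kappa/2)\|\alpha^\top V\|\quad\text{for all }\alpha.\tag{3}$$
By Cauchy–Binet, the squared $k\times k$ minors of $V$ sum to 1. So some $k$ rows of $V$ have volume at least $2^{-m/2}$.

From these rows, repeatedly remove one whose distance to the span of the others is less than $2^{-50}$. Each removal multiplies the volume by more than $2^{50}$, and the volume never exceeds 1. There are therefore at most $m/100$ removals.

The remaining set $S$ has size at least $0.98m$. By (3), each row of $\widetilde G_S$ is at distance at least $2^{-51}\kappa$ from the span of the others. The vectors of the dual basis have the reciprocals of these distances as their norms. They form the columns of the required right inverse. ∎

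### C.2 Proof of Theorem 1

Since $\eta\le\gamma/4$, the inequality $\mathbb L_\gamma(\mathcal F)\ge1$ implies $\mathbb L_{\gamma/2}(\mathcal H)\ge1$. This handles the case where the minimum is below any fixed $n_0(\delta)$.

Otherwise, replace $n$ by the minimum, which preserves the hypothesis on $\eta$. Then increase $\eta$ to $(\gamma/n)^{1+\delta}$. We now have a tree for $\mathcal F$ of depth $n\ge n_0(\delta)$ with all gaps at least $\gamma$, and we use the notation of Appendix B.

Set $J=\lceil600/\delta\rceil$ and $\theta=\gamma/2$. Take $\kappa$ from Lemma 4 and put $\rho=2^{-51}\kappa$. With $M=n/\theta\ge n$, we have $\eta\le4M^{-1-\delta}$ and $\rho/n\ge2^{-51}M^{-1-\delta/2}$. For large enough $n_0(\delta)$, it follows that $n\ge2^J$ and
$$\eta n/\rho\le J^{-J}/32000.\tag{4}$$
By (1) and (4), Lemma 4 applies on every path.

**Fixing the queries.** On each path, Lemma 4 gives an index $j$, a size $m=|U_j|$ and a set $S$. List $U_j$ in increasing order, and let $Z\subseteq[m]$ be the positions of the elements of $U_j\setminus S$. Then $|Z|\le m/50$.

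There are at most $Jn$ pairs $(j,m)$. For each pair there are at most $(50e)^{m/50}\le e^{m/10}$ sets $Z$. So some triple $(j,m,Z)$ is shared by a set $P_0$ of paths with
$$\Pr[\omega\in P_0]\ge e^{-m/10}/(Jn).$$
Fix this triple. Mark the node $\omega_{<t}$ if row $t$ is the $i$-th row accepted by scan $j$ for some $i\in[m]\setminus Z$. This is well defined because the first $t$ rows of $G$ depend only on $\omega_{<t}$. On a path in $P_0$, the marked rounds are exactly its set $S$.

**Fixing the labels.** Draw all coordinates of $\beta$ and $\xi$ independently. Let $\beta_s$ be exponential with mean $1/(8n)$, and let $\xi_t\sim N(0,100\eta^2)$.

Fix $\omega\in P_0$ and its right inverse $R$. Define the symmetric set
$$K_\beta=\{w\in\mathbb R^S:|(Rw)_s|\le\beta_s/2\text{ for all }s\}.$$
Call $\omega$ *corrected* if $B_n\le1/2$ and $(\xi-e)_S\in K_\beta$. In that case Lemma 3 applies with $z=R(\xi-e)_S$. We bound the probability of this event in three steps.

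First, fix $\beta$ with $B_n\le1/2$, which also fixes $e$. Shifting the Gaussian density and using the symmetry of $K_\beta$ gives
$$\Pr_\xi[(\xi-e)_S\in K_\beta]=\exp\!\Big(-\frac{\|e_S\|^2}{200\eta^2}\Big)\,\mathbb E_\xi\Big[\mathbf 1_{K_\beta}(\xi_S)\cosh\frac{\langle\xi_S,e_S\rangle}{100\eta^2}\Big]\ge e^{-m/200}\Pr_\xi[\xi_S\in K_\beta].$$

Second, $\mathbb E\|R\xi_S\|_1\le\sqrt n\cdot10\eta\|R\|_F\le10\eta n/\rho$. Integrate over $\beta$ first, and then use Jensen's inequality, (4) and $m\ge nJ^{-J}$:
$$\Pr_{\beta,\xi}[\xi_S\in K_\beta]=\mathbb E_\xi\exp(-16n\|R\xi_S\|_1)\ge\exp(-160\eta n^2/\rho)\ge e^{-m/200}.$$

Third, Markov's inequality applied to $\exp(4nB_n)$ gives
$$\Pr[B_n>1/2]\le(2/e^2)^n\le\tfrac12e^{-m/200}.$$

Together, these bounds show that each $\omega\in P_0$ is corrected with probability at least $\frac12e^{-m/100}$. By averaging, there is one pair $(\beta,\xi)$ with $B_n\le1/2$ whose set $P$ of corrected paths satisfies
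$$\Pr[\omega\in P]\ge e^{-0.11m}/(2Jn).\tag{5}$$

**Counting.** All new gaps are at least $\gamma/2$. Every path in $P$ has $m-|Z|\ge0.98m$ marked nodes, and a member of $\mathcal H$ matches its new labels at these nodes exactly.

Suppose $\mathbb L_{\gamma/2}(\mathcal H)\le m/5$. Lemma 2 and Hoeffding's inequality then give
$$\Pr[\omega\in P]\le\exp(-2(0.29m)^2/m)\le e^{-0.16m}.$$
With (5), this implies $e^{0.05m}\le2Jn$. That is false for large $n_0(\delta)$, because $m\ge nJ^{-J}$. Hence $\mathbb L_{\gamma/2}(\mathcal H)>m/5\ge n/(5J^J)$. ∎

## D The Matching Example

**Theorem 2.** *For all integers $b\ge1$ and $D\ge2^{b+3}$, there is a convex class $\mathcal H$ on a finite domain such that $\mathbb L_{1/2}(\mathcal H)\ge D$ and*
$$\mathbb L_\gamma(\mathcal H)\le\frac{20D}{\gamma}\ \text{ for all }\gamma>0,\qquad\mathbb L_{1/2}([\mathcal H]_b)\ge D\Big\lfloor\frac{\log D-b}{3}\Big\rfloor.$$

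### D.1 The Construction

Take integers $D,m\ge1$ and $0<\nu\le1/2$ with $8^m\le\nu D$. Let $\Sigma=\{1,\dots,2^m\}$, and fix a bijection $s:\Sigma\to\{\pm1\}^m$. Put $\tau=\nu/(m2^m)$ and
$$w_j(\ell)=s_j(\ell)(1-\tau j\ell)\qquad(j\in[m],\ \ell\in\Sigma).$$
Then $1-\nu\le|w_j(\ell)|<1$. For $j\ne k$ and $\ell\ne\ell'$, comparing absolute values gives
$$|w_j(\ell)w_k(\ell')-w_k(\ell)w_j(\ell')|\ge\tau|j-k||\ell-\ell'|\ge\tau.\tag{6}$$

The domain consists of pairs $(u,j)$, where $u$ is a word over $\Sigma$ of length less than $D$ and $j\in[m]$. For $\pi\in\Sigma^D$, set $f_\pi(u,j)=w_j(\ell)$ if $u\ell$ is a prefix of $\pi$. Set $f_\pi(u,j)=0$ if $u$ is not a prefix of $\pi$. For real weights $\mu$ with $\|\mu\|_1\le1$, let $f_\mu=\sum_\pi\mu_\pi f_\pi$.

### D.2 Exact Labels

**Lemma 5** (A Learner for the Mixtures). *There is a learner with predictions in $[-1,1]$ such that, for every target $f_\mu$, every sequence of queries and every $\gamma>0$, at most $20D\|\mu\|_1/\gamma$ rounds have error at least $\gamma$.*

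*Proof.* On a repeated query, predict the known label. On the first two distinct queries at a node $u$, predict 0. Then choose $(z,\ell)\in\mathbb R\times\Sigma$ so that $zw(\ell)$ has the smallest maximum error on these two labels. On later queries $(u,j)$, predict $zw_j(\ell)$ clipped to $[-1,1]$.

Let $M(u)$ be the sum of $|\mu_\pi|$ over all $\pi$ extending $u$. Labels at $u$ have absolute value at most $M(u)$, and the sum of $M(u)$ over internal nodes is $D\|\mu\|_1$. So the zero predictions cause at most $2D\|\mu\|_1/\gamma$ errors of size at least $\gamma$.

For the other predictions, let $r(u)=M(u)-\max_\ell M(u\ell)$ be the mass outside a heaviest child $u\ell^*$. For some $z^*$, the vector of labels at $u$ is within $r(u)$ of $z^*w(\ell^*)$ in every coordinate. Hence $zw(\ell)-z^*w(\ell^*)$ has absolute value at most $2r(u)$ on the two fitted coordinates.

- If $\ell\ne\ell^*$, then (6) and Cramer's rule give $|z|,|z^*|\le4r(u)/\tau$.
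- If $\ell=\ell^*$, then $|z-z^*|\le4r(u)$.

In both cases every later error at $u$ is at most $9r(u)/\tau$.

Fix $\rho>0$ and let $\phi(M)=\max\{0,2M/\rho-1\}$. We claim that the subtree at $u$ has at most $\phi(M(u))$ internal nodes with $r\ge\rho$. The proof is by induction from the leaves. If $r(u)<\rho$, use the superadditivity of $\phi$. If $r(u)\ge\rho$, it suffices to show
$$\sum_\ell\phi(M(u\ell))\le2M(u)/\rho-2.$$
This is immediate when at least two terms are positive. If exactly one is positive, it belongs to the heaviest child, whose mass is at most $M(u)-\rho$. If none is positive, use $M(u)\ge\rho$. This proves the claim.

Take $\rho=\gamma\tau/9$. Each node has $m$ queries, so the number of later errors of size at least $\gamma$ is at most
$$\frac{2m\|\mu\|_1}{\rho}=\frac{18m^22^m\|\mu\|_1}{\nu\gamma}\le\frac{18D\|\mu\|_1}{\gamma},$$
where we used $m^22^m\le8^m\le\nu D$. ∎

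### D.3 Truncated Labels

Let $\alpha=2^{-k}$ with $k\ge1$, and suppose $\alpha\nu<2^{-b}$. Consider the hypotheses $h_\pi=\frac12+\alpha f_\pi$. If $u\ell$ is a prefix of $\pi$, then $h_\pi(u,j)$ lies in
$$I_+=\big[\tfrac12+\alpha-\alpha\nu,\ \tfrac12+\alpha\big)\qquad\text{or}\qquad I_-=\big(\tfrac12-\alpha,\ \tfrac12-\alpha+\alpha\nu\big],$$
according to the sign $s_j(\ell)$. The numbers $\frac12\pm\alpha$ are multiples of $2^{-\max\{b,k\}}$, and $\alpha\nu<2^{-\max\{b,k\}}$. Therefore truncation to $b$ bits is constant on each interval.

The *sign adversary* starts at the root. At a node $u$ it queries $(u,1),\dots,(u,m)$. For each query it chooses a sign freely and reports the truncation of the corresponding interval. The $m$ signs equal $s(\ell)$ for a unique $\ell$, and the adversary moves to $u\ell$. This lasts for $Dm$ rounds, and some $h_\pi$ agrees with all its signs and reports.

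*Proof of Theorem 2.* Take $\nu=2^{-b}$, $m=\lfloor(\log D-b)/3\rfloor$ and $\mathcal H=\{(1+f_\mu)/2:\|\mu\|_1\le1\}$.

A gap $\gamma$ for $\mathcal H$ is a gap $2\gamma$ for the functions $f_\mu$, and it forces an error of at least $\gamma$. So Lemma 5 gives the upper bound. Using only the queries $(u,1)$ and two letters with opposite first signs gives $\mathbb L_{1/2}(\mathcal H)\ge D$.

With $\alpha=1/2$, the sign adversary gives a tree for $[\mathcal H]_b$ of depth $Dm$. Its labels are $0$ and $1-2^{-b}\ge1/2$. ∎

## E The Threshold for Polynomial Rates

**Theorem 3.** *Let $a,\delta\in(0,1)$.*

1. *If $\mathcal H$ is convex and $\mathfrak C_T(\mathcal H)=O(T^a)$, then $\mathfrak C_T^b(\mathcal H)=O(T^a)$ uniformly over $b\ge(2-a+\delta)\log T$.*
2. *There is a convex class with $\mathfrak C_T(\mathcal H)=O(T^a)$ such that $\mathfrak C_T^b(\mathcal H)=\Omega(T^a\log^{1-a}T)$ uniformly over $b\le(2-a-\delta)\log T$.*

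*Proof.* Put $p=1/(1-a)$ and $\gamma_0=T^{a-1}$. Both parts use the estimate
$$\gamma_0T+\int_{\gamma_0}^1\gamma^{-p}\,d\gamma=O(T^a).\tag{7}$$

**Upper bound.** A tree of depth $n$ with gaps at least $\gamma$ forces loss $n\gamma/2$ in $n$ rounds. Hence $\mathbb L_\gamma(\mathcal H)=O(\gamma^{-p})$.

Let $\mathcal F=[\mathcal H]_b$. For $\gamma\ge\gamma_0$ we have $2^{-b}\le(\gamma/T)^{1+\delta/2}$. Theorem 1 therefore gives $\min\{T,\mathbb L_\gamma(\mathcal F)\}=O(\gamma^{-p})$.

Fix a tree of depth $T$ for $\mathcal F$, and let $N_\gamma\le T$ count the gaps of size at least $\gamma$ on a random path. By Lemma 2,
$$\mathbb EN_\gamma\le\sum_{m\ge1}\Pr[\mathrm{Bin}(m,1/2)\le\mathbb L_\gamma(\mathcal F)]=2\mathbb L_\gamma(\mathcal F)+1.$$
The expected sum of the gaps is $\int_0^1\mathbb EN_\gamma\,d\gamma$, which is $O(T^a)$ by (7). Lemma 1 gives $\mathfrak C_T(\mathcal F)=O(T^a)$. Running a learner for $\mathcal F$ on the truncated labels shows that
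$$\mathfrak C_T^b(\mathcal H)\le\mathfrak C_T([\mathcal H]_b)+T2^{-b}.\tag{8}$$
This proves part 1.

**Lower bound.** For each sufficiently large $k$, take a copy of the construction in Appendix D with
$$\alpha_k=2^{-k},\qquad D_k=\lceil2^{pk}\rceil,\qquad\nu_k=D_k^{-1+\delta/2},\qquad m_k=\lfloor(\delta/6)\log D_k\rfloor.$$
These parameters satisfy $8^{m_k}\le\nu_kD_k$. Place the copies on disjoint domains. Let $\mathcal H$ consist of the functions equal to $\frac12+\alpha_kf_{\mu_k}$ on copy $k$, where $\sum_k\|\mu_k\|_1\le1$. This class is convex.

Run the learner of Lemma 5 on each copy. Only copies with $2\alpha_k\ge\gamma$ can produce an error of size at least $\gamma$. The number of such errors is at most
$$\sum_{k:\,2\alpha_k\ge\gamma}\frac{20D_k\alpha_k\|\mu_k\|_1}{\gamma}=O(\gamma^{-p}).$$
Integrating and using (7) gives $\mathfrak C_T(\mathcal H)=O(T^a)$.

For large $T$, take the smallest $k$ with $D_km_k\ge T$. Then $D_k=\Theta(T/\log T)$ and $\alpha_k=\Theta(D_k^{a-1})$. Consequently,
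$$\alpha_k\nu_k=\Theta\big(D_k^{-(2-a-\delta/2)}\big)<T^{-(2-a-\delta)}\le2^{-b}.$$
Run the sign adversary on copy $k$. In each round it picks the side of $1/2$ opposite to the prediction, which costs the learner at least $\alpha_k/2$. The total loss is at least $T\alpha_k/2=\Omega(T^a\log^{1-a}T)$. ∎

## F Approaching the Minimax Loss for Every Convex Class

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal H$ be convex, $T\ge2$, $\varepsilon\in(0,1)$ and $b\ge C\varepsilon^{-1}\log^3(T/\varepsilon)$. Every $2^{-b}$-perturbation $\mathcal F$ of $\mathcal H$ satisfies*
$$\mathfrak C_T(\mathcal H)\ge(1-\varepsilon)\mathfrak C_T(\mathcal F)-\varepsilon.$$
*Moreover, $\mathfrak C_T^b(\mathcal H)\le(1+\varepsilon)\mathfrak C_T(\mathcal H)+\varepsilon$.*

### F.1 Deleting Rows at Random

**Lemma 6** (Random Deletion). *Let $n\ge2$, $\varepsilon,\theta\in(0,1)$ and $r=\lceil\log(n^2/\varepsilon)\rceil$. Let $K$ contain each element of $[n]$ independently with probability $(1-\varepsilon/r)^r\ge1-\varepsilon$. Let $G$ be an $n\times n$ lower triangular matrix with entries in $[-1,1]$, and let $U$ be a set of indices with $|G_{tt}|\ge\theta$. With probability at least $1-\varepsilon/n$, all singular values of $G_{K\cap U}$ are at least*
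$$\kappa=(2n)^{-r}(\theta/\sqrt n)^{2r^2/\varepsilon}.$$

*Proof.* Let $g_t$ be row $t$ of $G$. Put $q=\varepsilon/r$, $\Lambda=\ln(\sqrt n/\theta)$ and $\rho=\sqrt n\,e^{-2\Lambda/q}$. Write $K=K_1\cap\dots\cap K_r$, where each $K_i$ independently keeps each index with probability $1-q$.

Set $W_0=U$. Let $W_i$ consist of those $t\in W_{i-1}\cap K_i$ for which $g_t$ is at distance less than $\rho$ from the span of the other rows in $W_{i-1}\cap K_i$.

*Each step halves the expected size.* Condition on $W=W_{i-1}$. For $t\in W$ and $A\subseteq W\setminus\{t\}$, define
$$\phi_t(A)=\ln\frac{\sqrt n}{\operatorname{dist}(g_t,\operatorname{span}\{g_s:s\in A\})}.$$
This is nonnegative and nondecreasing in $A$. Generate $K_i=\{t:\tau_t\le1-q\}$ from independent uniform variables $\tau_t\in[0,1]$.

By triangularity, the rows in $W$ have volume at least $\theta^{|W|}$. Computing this volume in the order of the $\tau_t$ gives
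$$\sum_{t\in W}\phi_t(\{s\in W:\tau_s<\tau_t\})\le|W|\Lambda.$$
The event $\tau_t>1-q$ has probability $q$ and is independent of $K_i\setminus\{t\}$. On this event, all of $K_i$ precedes $t$. Therefore
$$q\sum_{t\in W}\mathbb E\,\phi_t\big((W\cap K_i)\setminus\{t\}\big)\le|W|\Lambda.$$
Membership in $W_i$ requires this value of $\phi_t$ to exceed $2\Lambda/q$. Markov's inequality gives $\mathbb E|W_i|\le|W|/2$. Hence $\Pr[W_r\ne\emptyset]\le n2^{-r}\le\varepsilon/n$.

*If $W_r$ is empty, the bound holds.* Let $S=K\cap U$, and take $\alpha\in\mathbb R^S$ with $\|\sum_t\alpha_tg_t\|\le1$. Put $a_i=\sum_{t\in S\setminus W_i}|\alpha_t|$, so that $a_0=0$. For $t\in S\cap(W_{i-1}\setminus W_i)$, the definition of $W_i$ gives
$$\rho|\alpha_t|\le\Big\|\sum_{s\in S\cap W_{i-1}}\alpha_sg_s\Big\|\le1+\sqrt n\,a_{i-1}.$$
Summing over these $t$ yields
$$1+\sqrt n\,a_i\le(1+n^{3/2}/\rho)(1+\sqrt n\,a_{i-1}).$$
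Thus $\|\alpha\|\le a_r\le(2ne^{2\Lambda/q})^r=1/\kappa$. ∎

### F.2 Proof of Theorem 4

Fix a tree of depth $n=T$ for $\mathcal F$. Relabel it by (2) with $\beta_s=\varepsilon/T$ and $\xi=0$. The new labels lie in $[0,1]$, and the new gaps are at least $(1-\varepsilon)\gamma_t$.

Take $K$ and $\kappa$ from Lemma 6 with $\theta=\varepsilon/(2T)$. For large enough $C$, the assumption on $b$ gives
$$\eta=2^{-b}\le\varepsilon\kappa/(4T^2).$$

Fix a path. Let $U=\{t:\gamma_t\ge\varepsilon/T\}$ and $S=K\cap U$. By (1), Lemma 6 applies and $\|\widetilde G-G\|\le\kappa/2$. So with probability at least $1-\varepsilon/T$, all singular values of $\widetilde G_S$ are at least $\kappa/2$. On this event, $\widetilde G_Sz=-e_S$ has a solution with
$$\|z\|\le2\sqrt T\eta/\kappa\le\varepsilon/(2T).$$
By Lemma 3, the sequence $(x_t,Y_t)_{t\in S}$ is then realized exactly by a member of $\mathcal H$.

Now draw $\omega$ and $K$ independently. Present this sequence to any learner whose loss is at most $V$ on all $\mathcal H$-realizable sequences of length at most $T$. On other sequences the learner may predict arbitrarily in $[0,1]$, and it loses at most $T$. Its expected loss is therefore at most $V+\varepsilon$.

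Conditional on $K$ and $\omega_{<t}$, both the event $t\in S$ and the prediction are determined. The label $Y_t$ takes its two values with equal probability. So the expected loss is at least
$$\frac{1-\varepsilon}{2}\,\mathbb E\sum_{t\in K\cap U}\gamma_t\ \ge\ \frac{(1-\varepsilon)^2}{2}\Big(\mathbb E\sum_{t=1}^T\gamma_t-\varepsilon\Big).$$

Take the infimum over learners and the supremum over trees. Lemma 1 gives
$$\mathfrak C_T(\mathcal H)\ge(1-2\varepsilon)\mathfrak C_T(\mathcal F)-2\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/8$ and enlarging $C$ proves the first statement. Applying the resulting inequality to $\mathcal F=[\mathcal H]_b$ and using (8) proves the second. ∎
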